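# A Constant Width Barrier for Recovering Random Shallow Implicit Neural Representations with Modified Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit neural representation (INR) models an image as a neural network of its spatial coordinates. Najaf and Ongie proved that a modified form of weight decay recovers one ReLU unit, with Fourier features of bandwidth $K_0$, from its Fourier coefficients up to frequency $3K_0$. They conjectured that the cutoff $3WK_0$ suffices for $W$ units. We show that for this regularizer, once $W$ exceeds a constant, typically no cutoff suffices. In dimension two or three, draw $W$ hidden weight vectors independently and uniformly from the unit sphere of the $D$-dimensional feature space. There is a constant $W_0$, independent of the bandwidth, such that for $W\ge W_0$, with probability at least $1-e^{-cWD}$, exact recovery fails at every finite cutoff and for all nonzero outer weights. This holds for the convex infinite-width problem and for every training width at least the number of samples. The exponent $WD$ is optimal, and the result extends to each higher dimension when $K_0$ is large enough. We also show that the exact threshold for one unit is $K_0$.

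## I. Introduction

Fitting a coordinate-based neural network to linear measurements has become a common way to solve inverse problems in imaging. A standard architecture passes the coordinates through a Fourier features layer and then through a ReLU network [3]. If the unknown image is itself a small network of this kind, one would hope that enough measurements lead training back to it.

Najaf and Ongie [1] made this question precise for low-pass Fourier samples and one hidden layer. They introduced *modified weight decay*, which charges each unit the norm of its sampled output, and proved that it recovers any width-1 image at cutoff $3K_0$. They conjectured that the associated convex program recovers any width-$W$ image at cutoff $3WK_0$. In their experiments with random teachers, this regularizer recovered wider images less reliably than standard weight decay. They left open whether the optimizer or the objective was responsible.

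The closest later work is their extended paper [2]. It keeps the cutoff $3K_0$ for width 1. It also proves a width-$W$ theorem in two dimensions, but for positive outer weights, four particular features and a different regularizer.

We show that the objective itself imposes a barrier. Our negative results concern training widths at least the number of samples, including the convex program of the conjecture.

- **One unit.** Every width-1 image is recovered at any cutoff $K\ge K_0$. No nonzero image is recovered when $K<K_0$.
- **More than a constant number of units.** A random teacher of width $W\ge W_0$ is recovered at no finite cutoff, except with probability $e^{-\Theta(WD)}$. Here $W_0$ depends only on the spatial dimension $d$. We assume $d\in\{2,3\}$, or $d\ge4$ and $K_0\ge16d(2d+1)$.
- **The teacher's units are missed.** Under the same assumption, for large $D$ and $\log W=o(D)$, with high probability every optimal network at every $K\ge K_0$ stays a fixed distance from all but a bounded number of the teacher's units.

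Thus the failure is not confined to close, cancelling or barely active units. For fixed $W$ and large $K_0$, the random weight vectors are nearly orthogonal and each unit is active on about half of the domain.

Our argument uses dual certificates, as in spike super-resolution [4] and in work on shallow networks [1], [2], [5]. Penalties that discount units of small support were studied for ridge functions in [6], [7], and embeddings of smoothness spaces into variation spaces in [8]. The new ingredient is a regularity estimate for all dual feasible functions that is uniform in both the cutoff and the bandwidth.

## II. Problem Formulation

Images are real functions on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Let $\Omega_K=\{k\in\mathbb Z^d:\|k\|_\infty\le K\}$. Let $\mathcal T_K$ be the space of real trigonometric polynomials with frequencies in $\Omega_K$, and let $P_K$ be the orthogonal projection onto it. Sampling $\hat f$ on $\Omega_K$ amounts to observing $P_Kf$. Throughout, $C$ and $c$ denote positive constants that depend only on $d$.

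### A. INR Architecture

Fix $K_0\ge1$. The Fourier features are $1$, $\sqrt2\cos(2\pi k^\top x)$ and $\sqrt2\sin(2\pi k^\top x)$, with one $k$ from each nonzero pair $\pm k\in\Omega_{K_0}$. They form an orthonormal basis of $\mathcal T_{K_0}$, whose dimension is $D=(2K_0+1)^d$. We therefore identify hidden weight vectors with elements of $\mathcal T_{K_0}$, and write $\mathbb S$ for its unit sphere. A teacher of width $W$ is

$$f=\sum_{i=1}^W a_i[\tau_i]_+,\qquad \tau_i\in\mathbb S,\quad a_i\neq0. \tag{1}$$

In a *random teacher*, the $\tau_i$ are independent and uniform on $\mathbb S$, as in the experiments of [2].

### B. Modified Weight Decay Regularization

The weighting function of [1] is $\eta_K(\sigma)=\|P_K[\sigma]_+\|_2$. Training at width $N$ minimizes $\frac12\sum_{j=1}^N(b_j^2+\eta_K(\sigma_j)^2)$ over networks $\sum_j b_j[\sigma_j]_+$ that match the samples. By the usual rescaling argument [1, Lemma 1], [9], the functions realized by its minimizers are those realized by minimizers of

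$$\min_{b_j\in\mathbb R,\ \sigma_j\in\mathbb S}\ \sum_{j=1}^N|b_j|\,\eta_K(\sigma_j)\quad\text{s.t.}\quad P_K\sum_{j=1}^N b_j[\sigma_j]_+=P_Kf. \tag{2}$$

These functions are the *function space minimizers*. We call the objective in (2) the *cost*, and we always discard units with $b_j[\sigma_j]_+=0$.

For $N=\infty$, the variable is a finite signed measure $\mu$ on $\{\sigma\in\mathbb S:[\sigma]_+\ne0\}$. It realizes $\int[\sigma]_+\,d\mu$ at cost $\int\eta_K\,d|\mu|$. This is the convex problem for which the conjecture in [1] is stated.

We say that $f$ is **recovered at cutoff $K$** if it is the unique function space minimizer of (2) for at least one $N$ with $|\Omega_K|\le N\le\infty$. A finite network is **optimal at cutoff $K$** if no finite network with the same samples has lower cost.

## III. Theory

We first state necessary conditions for recovery, then settle width 1, and then prove the barrier. All proofs are in the Appendix.

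### A. Recovery Forces Contact with a Certificate

Call $q\in\mathcal T_K$ *dual feasible at cutoff $K$* if

$$|\langle q,[\sigma]_+\rangle|\le\eta_K(\sigma)\quad\text{for all }\sigma\in\mathcal T_{K_0}. \tag{3}$$

Its *contact set* $Z(K,q)$ consists of the $\tau\in\mathbb S$ such that (3) is an equality at $\sigma=\tau$ or at $\sigma=-\tau$. It contains every $\tau\in\mathbb S$ that does not change sign, since then one of $[\pm\tau]_+$ is zero.

**Lemma 1.** *(a) Suppose $f$ is a function space minimizer for a finite $N\ge|\Omega_K|$, or the unique one for $N=\infty$. Then $f$ is realized by an optimal network with at most $N$ units.*

*(b) The units of an optimal network all lie in $Z(K,q)$ for a single dual feasible $q$.*

Recovery concerns the image, so we must allow for the student to realize it with other parameters. The next lemma limits this freedom. Irreducibility of trigonometric polynomials is used in a similar way in [2], [12].

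**Lemma 2.** *Let $d\ge2$. For a random teacher, almost surely the following holds for all nonzero $a_1,\dots,a_W$. If $\tau_i$ changes sign, then every finite network realizing (1) has $\tau_i$ or $-\tau_i$ among its units.*

### B. The Exact Threshold for Width-1 INRs

**Theorem 1.** *Let $d\ge1$. If $K\ge K_0$, then every $f=a[\tau]_+$ with $\tau\in\mathcal T_{K_0}$ is the unique function space minimizer of (2), for every $1\le N\le\infty$. If $K<K_0$, then no nonzero image is recovered at cutoff $K$.*

At the threshold, the number of samples equals $D$, the number of degrees of freedom of one unit. The proof uses monotonicity of the ReLU. This device is familiar from learning generalized linear models [10], and has an analogue in the $L$-problem of moments [11].

### C. Uniform Regularity of Certificates

For the remaining results we assume

$$d\in\{2,3\},\qquad\text{or}\qquad d\ge4\ \text{ and }\ K_0\ge16d(2d+1). \tag{H}$$

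Let $\mathcal Q$ be the set of real trigonometric polynomials $q$, of any degree, such that

$$|\langle q,[\sigma]_+\rangle|\le\|[\sigma]_+\|_2\quad\text{for all }\sigma\in\mathcal T_{K_0}. \tag{4}$$

It contains the dual feasible functions for all cutoffs. Taking $\sigma=1$ gives $|\int q|\le1$.

**Proposition 1.** *Assume (H). For every $q\in\mathcal Q$ and $m\in\{1,2,4,\dots\}$, there is a function $q_m$ with the same mean as $q$ such that*

$$\|q_m\|_2\le Cm^d,\qquad |\langle q-q_m,[\tau]_+\rangle|\le Cm^{-1/4}\|\tau\|_2\quad(\tau\in\mathcal T_{K_0}).$$

Up to a small error, then, a certificate acts on units like a function of bounded $L^2$ norm, however many frequencies are sampled.

The main idea is the identity $A[\beta]_+=[A\beta]_+$ for $A\ge0$. It lets one unit carry on the order of $D$ narrow bumps with different heights, at a cost governed by the $\ell^2$ norm of those heights. Testing (4) against such units prevents a certificate from concentrating along the creases of the teacher.

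### D. Provable Failure Beyond a Constant Width

**Proposition 2.** *For each $d\ge2$ there are an integer $W_0$ and constants $c,\delta>0$ with the following property. Assume (H), let $W\ge W_0$, and draw a random teacher. With probability at least $1-e^{-cWD}$, there is no $K\ge K_0$ and no dual feasible $q$ at cutoff $K$ such that*

$$\operatorname{dist}(\tau_i,Z(K,q))<\delta\quad\text{for all }i.$$

For large $D$, a random unit has mean close to $1/\sqrt{2\pi}\approx0.4$, while its cost is at least about $1/2$. To make contact, a certificate must obtain the difference from the centered part of the unit. Centered parts of independent units are nearly orthogonal, so Proposition 1 allows this for only boundedly many of them.

We can now state the main result.

**Theorem 2.** *For each $d\ge2$ there are constants $W_0,c,C>0$ such that the following holds under (H) for a random teacher of width $W\ge W_0$.*

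*(a) With probability at least $1-e^{-cWD}$, for all nonzero $a_1,\dots,a_W$ and every finite $K$, the image (1) is not recovered at cutoff $K$. On the same event, it is not a function space minimizer at all when $K\ge K_0$ and $|\Omega_K|\le N<\infty$.*

*(b) With probability at least $e^{-CWD}$, the image (1) is recovered at cutoff $K_0$ for all positive $a_1,\dots,a_W$. Hence the exponent in (a) is optimal up to a constant factor.*

In particular, the conjecture of [1] is false for modified weight decay, and replacing $3WK_0$ by a larger cutoff cannot repair it, even for typical teachers. A union bound gives a stronger conclusion about the parameters.

**Theorem 3.** *Assume (H), let $W_0,c,\delta$ be as in Proposition 2, and draw a random teacher of width $W$. With probability at least $1-(We^{-cD})^{W_0}$, every optimal network $\sum_jb_j[\sigma_j]_+$, at every cutoff $K\ge K_0$ and for any data, satisfies*

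$$\#\Big\{i:\ \min_{j,\pm}\|\sigma_j\pm\tau_i\|_2<\delta\Big\}<W_0 .$$

These results are consistent with the width-$W$ theorem in [2], which uses the weight $\int[\sigma]_+$. For that weight, the constant certificate makes contact with every unit.

## IV. Conclusion

For training widths at least the number of samples, modified weight decay recovers one unit exactly when $K\ge K_0$. Under (H), it typically recovers no random teacher beyond a constant width, at any cutoff. The width-1 theorem of [1] can therefore be improved by exactly a factor of three in the cutoff, while its extension to typical wide images fails at the level of global minimizers.

We have not computed $W_0$, so our results do not decide the particular small instances simulated in [1]. They also do not concern standard weight decay or the quality of approximate reconstructions. Finding the smallest valid $W_0$, and treating small $K_0$ when $d\ge4$, remain open.

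## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) If a network has more than $|\Omega_K|=\dim\mathcal T_K$ units, there is a nontrivial relation $\sum_jt_jb_jP_K[\sigma_j]_+=0$. Choose its sign so that $\sum_jt_j|b_j|\eta_K(\sigma_j)\le0$. Then some $t_j$ is negative. Replace $b_j$ by $(1+st_j)b_j$, and increase $s$ from zero until a coefficient vanishes. The samples are unchanged and the cost does not increase. Repeating this leaves at most $|\Omega_K|$ units. Thus a minimizer for finite $N\ge|\Omega_K|$ is optimal.

For $N=\infty$ we use Richter's theorem [13, Thm. 1.24]: the integrals of finitely many integrable functions against a positive measure are reproduced by a finitely atomic positive measure. Apply it to $|\mu|$, with the functions $\eta_K$ and the coordinates of $\frac{d\mu}{d|\mu|}(\sigma)P_K[\sigma]_+$. A minimizing measure is then replaced by a finite network with the same samples and cost. This network is optimal, and by uniqueness it realizes $f$.

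(b) On the span $X$ of the functions $P_K[\sigma]_+$, let $V(g)$ be the infimal cost of a finite network with samples $g$. This is a seminorm. Let $y$ be the samples of the given optimal network. By Hahn–Banach, there is $q\in X$ with $|\langle q,g\rangle|\le V(g)$ on $X$ and $\langle q,y\rangle=V(y)$. Hence (3) holds and

$$\sum_jb_j\langle q,[\sigma_j]_+\rangle=\sum_j|b_j|\eta_K(\sigma_j).$$

This forces equality in (3) at each $\sigma_j$. ∎

*Proof of Lemma 2.* Put $z_l=e^{2\pi ix_l}$ and $p_\tau(z)=(z_1\cdots z_d)^{K_0}\tau(x)$. This identifies $\mathcal T_{K_0}$ with a real form of the space of complex polynomials of degree at most $2K_0$ in each variable.

In that space, the polynomials that are reducible or have deficient degree in some variable form an algebraic set. Indeed, they form a finite union of linear subspaces and of cones over images of products of projective spaces. The set is proper, because $1+\sum_lz_l^{2K_0}$ is irreducible for $d\ge2$ by Eisenstein's criterion. So almost surely each $p_{\tau_i}$ is irreducible and has full degree in each variable.

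Sard's theorem, applied while varying the constant coefficient, shows that almost surely $0$ is a regular value of each $\tau_i$. Also, almost surely $\tau_i\ne\pm\tau_l$ for $i\ne l$.

Suppose $\tau_i$ changes sign, and let $Y$ be its nonempty zero set. Suppose $\sigma\in\mathbb S$ vanishes on a nonempty relatively open subset of $Y$. Using $\tau_i$ as a local analytic coordinate, we see that $\tau_i$ divides $\sigma$ as a convergent power series. Thus $p_\sigma$ vanishes on an open piece of the irreducible complex hypersurface $\{p_{\tau_i}=0\}$. It follows that $p_{\tau_i}$ divides $p_\sigma$, and comparing degrees gives $\sigma=\pm\tau_i$.

Now suppose $f=\sum_jb_j[\sigma_j]_+$ with no $\sigma_j$ equal to $\pm\tau_i$. Each $\sigma_j$, and each $\tau_l$ with $l\neq i$, vanishes on a closed nowhere dense subset of $Y$. Choose a point of $Y$ where none of them vanishes. Near it,

$$a_i[\tau_i]_+=\sum_jb_j[\sigma_j]_+-\sum_{l\ne i}a_l[\tau_l]_+$$

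is smooth. This is impossible, since $a_i\ne0$ and $\nabla\tau_i\ne0$ there. ∎

### B. Proof of Theorem 1

Monotonicity of the ReLU gives, for $\sigma,\tau\in\mathcal T_{K_0}$,

$$\|[\sigma]_+-[\tau]_+\|_2^2\le\langle[\sigma]_+-[\tau]_+,\sigma-\tau\rangle=\langle P_{K_0}([\sigma]_+-[\tau]_+),\sigma-\tau\rangle. \tag{5}$$

So $P_{K_0}[\sigma]_+$ determines $[\sigma]_+$.

Let $K\ge K_0$. The case $f=0$ is immediate. Otherwise we may assume $f=[\tau]_+$, and we put $y=P_Kf\ne0$. Every feasible measure, and in particular every feasible finite network, satisfies

$$\|y\|_2^2=\int\langle y,P_K[\sigma]_+\rangle\,d\mu\le\|y\|_2\int\eta_K\,d|\mu|.$$

The teacher attains equality. For any minimizer, equality in Cauchy–Schwarz therefore gives $P_K[\sigma]_+=t(\sigma)y$ for $|\mu|$-almost every $\sigma$. Comparing means shows that $t(\sigma)>0$, so (5) gives $[\sigma]_+=t(\sigma)f$. The minimizer thus realizes a multiple of $f$ with the same mean as $f$, which is $f$ itself.

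Now let $K<K_0$, and suppose $f\neq0$ is the unique function space minimizer for some $N\ge|\Omega_K|$. By Lemma 1, an optimal network with at most $N$ units realizes $f$. Let $\sigma$ be one of its units.

On the open set $\{\tau\in\mathcal T_{K_0}:[\tau]_+\ne0\}$, the map $\tau\mapsto P_{K_0}[\tau]_+$ is continuous. It is injective by (5) and analyticity, so its image is open by invariance of domain. For small $\epsilon\ne0$ there is therefore a $\sigma'$ with

$$P_{K_0}[\sigma']_+=P_{K_0}[\sigma]_++\epsilon\cos(2\pi K_0x_1).$$

Replacing $\sigma$ by $\sigma'$ and renormalizing preserves the samples, the cost and the width, but changes the function. This contradicts uniqueness. ∎

### C. Proof of Proposition 1

Let $F_n\ge0$ be the Fejér kernel, with Fourier coefficients $[1-|k|/n]_+$. Define

$$S(y)=\sum_{l=1}^d\sin^2(\pi y_l),\qquad I_\omega=\int_{\mathbb T^d}e^{-\omega S},\qquad v_\omega=e^{-\omega S}/I_\omega .$$

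We have $S\in\mathcal T_1$, and $4|y|^2\le S(y)\le\pi^2|y|^2$ on $[-\frac12,\frac12]^d$. For $\omega\ge1$ it follows that

$$I_\omega\ge c\,\omega^{-d/2},\qquad \hat v_\omega(k)\ge1-2\pi^2|k|^2\!\int|y|^2v_\omega\ge1-C|k|^2/\omega. \tag{6}$$

**Lemma 3.** *Let $q\in\mathcal Q$ and $0\le2J\le K_0$. If $A\in\mathcal T_J$, $\beta\in\mathcal T_{K_0-2J}$ and $\beta\le0$, then $|\langle q,Ae^\beta\rangle|\le2\cdot3^d\|A\|_2$.*

*Proof.* There is $B\in\mathcal T_{2J}$ with $B\ge|A|$ and $\|B\|_2\le3^d\|A\|_2$. For $J=0$, take $B=|A|$. Otherwise, convolution with $\prod_l(2F_{2J}-F_J)(x_l)$ reproduces $A$, so we may take

$$B=|A|*\prod_l(2F_{2J}+F_J)(x_l).$$

For $s\ge0$, the two functions

$$(B\pm A)[\beta+s]_+=[(B\pm A)(\beta+s)]_+$$

are rectified elements of $\mathcal T_{K_0}$, with $L^2$ norm at most $2s\|B\|_2$. Applying (4) to both and subtracting gives $|\langle q,A[\beta+s]_+\rangle|\le2s\|B\|_2$. Now integrate, using $e^\beta=\int_0^\infty e^{-s}[\beta+s]_+\,ds$. ∎

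**Lemma 4.** *For $q\in\mathcal Q$ and every integer $m\ge1$, we have $\|P_{mK_0}q\|_2\le Cm^d$.*

*Proof.* Put $J=\lfloor(K_0-1)/4\rfloor$ and $n=2J+1$, so that $n+2J\le K_0\le4n$. Every frequency is uniquely of the form $nk+k'$ with $k'\in\Omega_J$. Hence any $g\in\mathcal T_{mK_0}$ can be written as

$$g(x)=\sum_{\|k\|_\infty\le4m}A_k(x)e^{2\pi ink^\top x},\qquad\sum_k\|A_k\|_2^2=\|g\|_2^2,$$

where $A_k$ has frequencies in $\Omega_J$ and $A_{-k}=\overline{A_k}$.

By (6), we can choose $\omega=Cm^2$ so that $\hat v_\omega(k)\ge\frac12$ for all these $k$. Set

$$\Psi_y=\sum_kA_k\,e^{2\pi ik^\top y}/\hat v_\omega(k)\in\mathcal T_J .$$

Then

$$g(x)=\int\Psi_y(x)\,v_\omega(nx-y)\,dy,\qquad\int\|\Psi_y\|_2^2\,dy\le4\|g\|_2^2 .$$

Apply Lemma 3 with $\beta(x)=-\omega S(nx-y)\in\mathcal T_n$. It gives $|\langle q,g\rangle|\le CI_\omega^{-1}\|g\|_2\le Cm^d\|g\|_2$. ∎

The next lemma factors $|\tau|$, near the points of a lattice, into an amplitude and a bounded part. Both have low enough degree for Lemma 3. Put $r=4d^2+2d$, so that $8r=16d(2d+1)$.

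**Lemma 5.** *Let $K_0\ge8r$, $n=\lfloor K_0/(8r)\rfloor$ and $J=2rn$. For every $\tau\in\mathbb S$ there are $A,\rho\in\mathcal T_J$ with $\|A\|_2\le C$ and $\|\rho\|_\infty\le C$ such that, for all $\omega\ge1$,*

$$\big\|(|\tau|-A|\rho|)\,e^{-\omega S(n\,\cdot)}\big\|_2\le C\omega^{-r/2}.$$

*Proof.* Note that $4J\le K_0\le16rn$. We first construct Hermite interpolants on the lattice $n^{-1}\mathbb Z^d/\mathbb Z^d$.

The function $\phi=F_n/n$ equals $1$ at $0$ and has double zeros at the other points $j/n$. Moreover $0\le\phi\le1$, $\sum_j\phi(t-j/n)=1$ and $\int\phi=1/n$.

In the variable $z=nt$, for $0\le s<r$,

$$\phi(t)^r\Big(\frac{\sin2\pi nt}{2\pi}\Big)^s=z^s+O(z^{s+1}).$$

By Bernstein's inequality, the Taylor coefficients in $z$ of order less than $r$ are bounded independently of $n$. Solving a unitriangular system gives linear combinations $h_s$ of these functions, with bounded coefficients, such that $h_s=z^s/s!+O(z^r)$. Each $h_s$ has degree at most $J$, vanishes to order at least $r$ at the other lattice points, and satisfies $|h_s|\le C\phi$.

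Given real numbers $\gamma_{j,\alpha}$, indexed by $j\in(\mathbb Z/n\mathbb Z)^d$ and $|\alpha|<r$, define

$$H(x)=\sum_{j,\alpha}\gamma_{j,\alpha}\prod_lh_{\alpha_l}(x_l-j_l/n)\in\mathcal T_J .$$

Then $n^{-|\alpha|}\partial^\alpha H(j/n)=\gamma_{j,\alpha}$. The partition of unity and Cauchy–Schwarz give

$$\|H\|_\infty\le C\max_{j,\alpha}|\gamma_{j,\alpha}|,\qquad\|H\|_2^2\le Cn^{-d}\sum_{j,\alpha}\gamma_{j,\alpha}^2. \tag{7}$$

Let $U_j$ be the cube of side $1/n$ centered at $j/n$, and set

$$E_j(g)=\max_{|\alpha|\le r}\ \sup_{U_j}\ n^{-|\alpha|}|\partial^\alpha g|.$$

For $g\in\mathcal T_{K_0}$, the Sobolev inequality on each rescaled cube, followed by Parseval's identity, gives

$$n^{-d}\sum_jE_j(g)^2\le C\sum_{|\alpha|\le r+d}n^{-2|\alpha|}\|\partial^\alpha g\|_2^2\le C\|g\|_2^2. \tag{8}$$

Since $\tau$ is analytic and nonzero, $E_j(\tau)>0$. At each point $j/n$, let $\rho$ interpolate the derivatives of order less than $r$ of $\tau/E_j(\tau)$. Let $A$ interpolate those of the constant $E_j(\tau)$. The bounds on $\rho$ and $A$ follow from (7) and (8).

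On $U_j$, put $z=nx-j$. Taylor's theorem, together with Bernstein's inequality for $\rho$, gives

$$|\rho-\tau/E_j(\tau)|\le C|z|^r,\qquad|A-E_j(\tau)|\le CE_j(A)|z|^r .$$

Consequently,

$$\big||\tau|-A|\rho|\big|\le C\big(E_j(\tau)+E_j(A)\big)|z|^r\quad\text{on }U_j.$$

Finally, $|z|^re^{-4\omega|z|^2}\le C\omega^{-r/2}$. Square, integrate over the cubes, and apply (8) to $\tau$ and $A$. ∎

**Lemma 6.** *Assume (H), and let $m\ge1$ be an integer. If $p\in\mathcal Q$ has frequencies only in $\{mK_0<\|k\|_\infty\le4mK_0\}$, then $|\langle p,[\tau]_+\rangle|\le Cm^{-1/4}$ for all $\tau\in\mathbb S$.*

*Proof.* **Case 1: $K_0\ge8r$.** Lemma 4 gives $\|p\|_2\le Cm^d$. Since $p$ is orthogonal to $\tau$, we have $\langle p,[\tau]_+\rangle=\frac12\langle p,|\tau|\rangle$.

Take $n,J,A,\rho$ from Lemma 5, and set $\omega=m^{1/(2d)}$ and $\chi(x)=e^{-\omega S(nx)}$. The average of all translates of $\chi$ is the constant $I_\omega\ge cm^{-1/4}$. The hypotheses on $p$ and $\tau$ are invariant under translation, so it suffices to prove

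$$|\langle p,|\tau|\chi\rangle|\le Cm^{-1/2}. \tag{9}$$

By Lemma 5, replacing $|\tau|$ by $A|\rho|$ changes the left side by at most $Cm^d\omega^{-r/2}=Cm^{-1/2}$.

Write $|\xi|=R(\xi)-T(\xi)$, where

$$T(\xi)=\frac1{2\sqrt\pi}\int_m^\infty e^{-\lambda\xi^2}\lambda^{-3/2}\,d\lambda .$$

Direct calculation gives $R(0)=(\pi m)^{-1/2}$ and $R'(\xi)=\operatorname{erf}(\sqrt m\,\xi)$. In particular $R$ is smooth, and $\|R^{(s)}\|_\infty\le C_sm^{(s-1)/2}$ for $s\ge1$.

For the term containing $T$, use Lemma 3 with

$$\beta=-\lambda\rho^2-\omega S(n\,\cdot)\in\mathcal T_{2J}\subseteq\mathcal T_{K_0-2J}.$$

This gives

$$|\langle p,A\chi T(\rho)\rangle|\le C\int_m^\infty\lambda^{-3/2}\,d\lambda\le Cm^{-1/2}.$$

For the remaining term, put $h=A\chi R(\rho)$. Bernstein's inequality gives $\|\partial^\alpha A\|_2\le Cn^{|\alpha|}$ and $\|\partial^\alpha\rho\|_\infty\le Cn^{|\alpha|}$ for $|\alpha|\le2d+1$. Since $\omega\le\sqrt m$, the chain and product rules give $\|\partial^\alpha h\|_2\le C(n\sqrt m)^{|\alpha|}$ for the same $\alpha$. Therefore

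$$|\langle p,h\rangle|\le\|p\|_2\,\|h-P_{mK_0}h\|_2\le Cm^d\Big(\frac{n\sqrt m}{mK_0}\Big)^{2d+1}\le Cm^{-1/2}.$$

This proves (9).

**Case 2: $K_0<8r$.** Here $d\le3$ by (H), and $p$ has degree at most $Cm$. Let $x_0$ maximize $|p|$, and put $g=[\epsilon^2-S(\cdot-x_0)]_+$ with $\epsilon=c/m$. For small enough $c$, Bernstein's inequality shows that on the support of $g$, the function $p$ has constant sign and $|p|\ge\|p\|_\infty/2$. By (4),

$$\|p\|_\infty\le2\|g\|_2/\|g\|_1\le Cm^{d/2}.$$

The frequencies of $p$ lie in an annulus of radius comparable to $m$. Applying a smooth cutoff of the multiplier $-(2\pi|k|)^{-2}$ gives $p=\Delta u$ with $\|u\|_\infty\le Cm^{-2}\|p\|_\infty$.

The function $[\tau]_+$ is the maximum of two functions with Hessians bounded by $C$. Hence $\Delta[\tau]_+\ge-C$ as a distribution. As this distribution has mean zero, it is a measure of total variation at most $2C$. We conclude that

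$$|\langle p,[\tau]_+\rangle|\le C\|u\|_\infty\le Cm^{d/2-2}\le Cm^{-1/2}.\qquad∎$$

*Proof of Proposition 1.* Fix a smooth even function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Define

$$\hat q_m(k)=\psi\big(k/(mK_0)\big)\,\hat q(k).$$

Then $q_m$ has the same mean as $q$, and Lemma 4 gives $\|q_m\|_2\le Cm^d$.

By Poisson summation, $q_m$ is the convolution of $q$ with a kernel of $L^1$ norm at most $C$. Since (4) is translation invariant, $(q_{2m}-q_m)/(2C)$ belongs to $\mathcal Q$. Its frequencies lie in the annulus of Lemma 6. Apply that lemma to each term of the finite sum

$$q-q_m=\sum_{j\ge0}(q_{2^{j+1}m}-q_{2^jm}),$$

and sum the geometric series. ∎

### D. Proof of Proposition 2

We first treat all $D\ge D_0$, for a constant $D_0$ depending only on $d$. We then treat the finitely many remaining bandwidths.

**Large $D$.** Fix $m$ so that the error in Proposition 1 is at most $0.01$ on $\mathbb S$. There is then a constant $M=M(d)$ such that, for every dual feasible $q$, the function $u=q_m$ satisfies $\|u\|_2\le M$ and $|\int u|\le1$.

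For uniform $\tau\in\mathbb S$, the value $\tau(x)$ is distributed as $\sqrt D$ times one coordinate of a uniform unit vector. Thus $\kappa=\mathbb E|\tau(x)|$ is independent of $x$ and tends to $\sqrt{2/\pi}<0.8$. Take $D$ large enough that $\kappa\le0.8$.

For $K\ge K_0$ and $\sigma\in\mathbb S$, Cauchy–Schwarz gives

$$\eta_K(\sigma)\ge\langle[\sigma]_+,\sigma\rangle=\tfrac12\big(1+\langle|\sigma|,\sigma\rangle\big).$$

Since $[\pm\tau]_+=(|\tau|\pm\tau)/2$, every $\tau\in Z(K,q)$ satisfies

$$1-|\langle|\tau|,\tau\rangle|\le|\langle u,|\tau|\rangle|+|\langle u,\tau\rangle|+0.02 .$$

It follows that on $Z(K,q)$,

$$\Phi_u(\tau):=|\langle|\tau|,\tau\rangle|+|\langle u,|\tau|-\kappa\rangle|+|\langle u,\tau\rangle|\ge0.18 .$$

The function $\Phi_u$ is $L$-Lipschitz on $\mathbb S$, with $L=2+2M$. Take $\delta\le0.08/L$. If every $\tau_i$ is within $\delta$ of $Z(K,q)$, then $\sum_i\Phi_u(\tau_i)\ge W/10$. Hence, for some signs $\varepsilon_i,\varepsilon_i',\varepsilon_i''$,

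$$\Gamma:=\sum_i\varepsilon_i\langle|\tau_i|,\tau_i\rangle+M\Big\|\sum_i\varepsilon_i'(|\tau_i|-\kappa)\Big\|_2+M\Big\|\sum_i\varepsilon_i''\tau_i\Big\|_2\ge\frac W{10}. \tag{10}$$

This condition no longer involves $K$ or $q$.

Fix the signs. The first sum has mean zero by symmetry. Each of the other sums consists of independent centered vectors with second moment at most $1$. Thus $\mathbb E\Gamma\le2M\sqrt W\le W/20$ when $W\ge1600M^2$. Also, $\Gamma$ is $L\sqrt W$-Lipschitz on $\mathbb S^W$ in the Euclidean product metric.

The product $\mathbb S^W$ has Ricci curvature $D-2$. A $\Lambda$-Lipschitz function on it therefore exceeds its mean by $t$ with probability at most $\exp(-(D-2)t^2/(2\Lambda^2))$ [14, Sec. 2.3]. Taking a union over the signs, the probability that (10) holds for some choice is at most

$$8^W\exp\Big(-\frac{(D-2)W}{800L^2}\Big)\le e^{-cWD},$$

provided $D_0$ is large enough.

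**Bounded $D$.** Fix $K_0$ satisfying (H) with $D<D_0$. We claim that for some $\delta>0$, no contact set $Z(K,q)$ with $K\ge K_0$ is $2\delta$-dense in $\mathbb S$.

The claim suffices. Covering $\mathbb S$ by finitely many small caps shows that the $\tau_i$ are $\delta$-dense except with probability $Ce^{-cW}$. If they are $\delta$-dense and all lie within $\delta$ of a contact set, that set is $2\delta$-dense. Only finitely many $K_0$ are involved, so adjusting $W_0$, $c$ and $\delta$ gives the proposition.

Suppose the claim fails. Choose pairs $(K_\nu,q_\nu)$ whose contact sets are $1/\nu$-dense. Passing to a subsequence, either $K_\nu$ equals a fixed $K$, or $K_\nu\to\infty$. In the latter case put $K=\infty$ and let $P_\infty$ be the identity. The functions $\eta_{K_\nu}$ are 1-Lipschitz, so they converge locally uniformly to $\eta_K$.

Put $G_\nu(\tau)=\langle q_\nu,[\tau]_+\rangle$. For every dyadic $m$, Proposition 1 gives

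$$|G_\nu(\tau)-G_\nu(\sigma)|\le Cm^d\|\tau-\sigma\|_2+Cm^{-1/4}(\|\tau\|_2+\|\sigma\|_2).$$

By Arzelà–Ascoli, a further subsequence converges locally uniformly to a continuous function $G$. Density of the contact sets and homogeneity imply that, for every $\tau\in\mathcal T_{K_0}$,

$$|G(\tau)|=\eta_K(\tau)\quad\text{or}\quad|G(-\tau)|=\eta_K(-\tau). \tag{11}$$

Consider $\sigma_{\theta,\epsilon}(x)=\epsilon^2-\sin^2\pi(x_1-\theta)$. The continuous function $\theta\mapsto G(-\sigma_{\theta,0})$ has mean $\lim_\nu\frac12\int q_\nu$, which lies in $[-\frac12,\frac12]$. It takes this mean value at some $\theta_0$. On the other hand,

$$\eta_K(-\sigma_{\theta_0,0})=\sqrt{3/8}>\tfrac12.$$

So the second alternative in (11) fails for $\tau=\sigma_{\theta,\epsilon}$ whenever $\theta$ lies in a small interval $I$ around $\theta_0$ and $0<\epsilon<\epsilon_0$. The first alternative must hold there. Since this parameter set is connected and $\eta_K(\sigma_{\theta,\epsilon})>0$, the sign of $G(\sigma_{\theta,\epsilon})$ is constant on it. Replacing $q_\nu$ by $-q_\nu$ if needed, we take it to be positive.

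Let $g_\epsilon$ be $[\epsilon^2-\sin^2\pi t]_+$ normalized to have integral one on $\mathbb T$. Let $\bar q_\nu$ be the average of $q_\nu$ over $x_2,\dots,x_d$. We have shown that, for each $0<\epsilon<\epsilon_0$,

$$(\bar q_\nu*g_\epsilon)(\theta)\longrightarrow\|P_Kg_\epsilon\|_2\quad\text{uniformly for }\theta\in I. \tag{12}$$

If $K<\infty$, Lemma 4 lets us assume that $\bar q_\nu$ converges to a trigonometric polynomial $\bar q$. Letting $\epsilon\to0$ in (12) gives $\bar q=\sqrt{2K+1}$ on $I$, and hence everywhere. This contradicts $|\int\bar q|\le1$.

If $K=\infty$, integrate (12) against a smooth probability density $\varphi$ supported in $I$. Lemma 4 gives $|\hat q_\nu(k)|\le C(1+|k|)^d$, and $|\hat g_\epsilon|\le1$. Therefore

$$\|g_\epsilon\|_2\le C\sum_{k\in\mathbb Z}(1+|k|)^d|\hat\varphi(k)|<\infty$$

uniformly in $\epsilon$. But $\|g_\epsilon\|_2\to\infty$ as $\epsilon\to0$. This contradiction proves the claim. ∎

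### E. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) Work on the events of Proposition 2 and Lemma 2, and fix any nonzero outer weights.

Suppose an optimal network at a cutoff $K\ge K_0$ realizes $f$, and take $q$ from Lemma 1(b). Each $\tau_i$ that changes sign lies in $Z(K,q)$ by Lemma 2. Every other $\tau_i$ lies in it automatically. This contradicts Proposition 2. Lemma 1(a) now gives both assertions for $K\ge K_0$.

At least one $\tau_i$ changes sign, since otherwise all of them would lie in $Z(K_0,0)$. Thus $f\ne0$ by Lemma 2, and Theorem 1 excludes recovery for $K<K_0$.

(b) If every $\tau_i$ is positive everywhere and every $a_i>0$, then $f=[\sum_ia_i\tau_i]_+$ is recovered by Theorem 1. It remains to show that a uniform $\tau\in\mathbb S$ is positive everywhere with probability at least $e^{-CD}$.

Write $\tau$ as a positive multiple of $\xi+\zeta$. Here $\xi$ is a standard Gaussian constant, and $\zeta$ is an independent standard Gaussian combination of the nonconstant features. Each $\zeta(x)$ has variance $D-1$.

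By Bernstein's inequality, there is a grid $X$ with $|X|\le CD$ such that $\|g\|_\infty\le2\max_X|g|$ for all $g\in\mathcal T_{K_0}$. Šidák's inequality [15] states that a centered Gaussian vector $(Y_x)$ satisfies $\Pr(\max_x|Y_x|\le t)\ge\prod_x\Pr(|Y_x|\le t)$. It gives

$$\Pr\big(\|\zeta\|_\infty\le2\sqrt D\big)\ge2^{-|X|}.$$

Independently, $\xi>2\sqrt D$ with probability at least $e^{-CD}$. On the intersection of these events, $\tau>0$ everywhere. ∎

*Proof of Theorem 3.* If the conclusion fails, then by Lemma 1(b) some $W_0$ of the $\tau_i$ lie within $\delta$ of one contact set. For a fixed choice of $W_0$ indices, Proposition 2 bounds the probability of this by $e^{-cW_0D}$. There are at most $W^{W_0}$ choices. ∎
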